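\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\WC}{\mathbb{WC}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\st}{\mathrm{s}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator*{\Res}{Res}

\title{Singular Value Decomposition of Matrices with Several Infinitesimal Units and its Application to Polynomial Matrices}
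\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Ding, and Wei determined when a dual complex matrix has a compact singular value decomposition (SVD). We solve the same problem over every real Weil algebra, that is, for any finite number of commuting nilpotent infinitesimal units. We give a necessary and sufficient condition for the existence of the SVD and of its compact form, together with explicit expressions for the factors. The condition can be checked by linear algebra alone. We then determine, up to an absolute constant, the order at which this condition becomes decisive. If an $m\times n$ polynomial matrix ($m\ge n$) of degree at most $\delta$ in $d$ variables has an SVD up to order $4n^2(2n+1)\delta^2$ at the origin, then it has a real analytic SVD near the origin. For $d\ge2$ and $n\ge5$, no order below $\lfloor (n-1)/4\rfloor^3\delta^2$ has this property. As an application, for Gaussian rational coefficients, the existence of an analytic SVD near the origin can be decided with one-sided error in randomized time polynomial in $m$, $d$, $\delta$, and the input length.
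\end{abstract}

\noindent\textbf{Keywords.} dual matrices, compact dual SVD, Weil algebras, hyper-dual numbers, analytic SVD, multiparameter perturbation

\noindent\textbf{MSC codes.} 15A23, 15B33, 47A55

\section{Introduction}

The singular value decomposition (SVD) splits a data matrix into orthogonal modes. When the data vary with a parameter, one also wants to know how the modes vary. A dual matrix $A_\st+A_{\rm i}\epsilon$, with $\epsilon^2=0$, stores a matrix together with one derivative, and its SVD carries exactly this information. Wei, Ding, and Wei \cite[Theorem 3.1]{WDW} proved that a compact SVD of such a matrix exists if and only if
\begin{equation}\label{eq:WDW}
(I-U_0U_0^*)A_{\rm i}(I-V_0V_0^*)=O,
\end{equation}
where $A_\st=U_0\Sigma_0V_0^*$ is a compact SVD. They also gave formulas for the factors and used them to detect traveling waves.

Several parameters, or higher derivatives, call for more infinitesimal units. The hyper-dual numbers \cite{FA}, with two units satisfying $\epsilon_1^2=\epsilon_2^2=0$, are the best known example, and the general notion is that of a Weil algebra \cite{Weil}. Here a rank condition such as \eqref{eq:WDW} is no longer enough. Different parameters may split a multiple singular value in incompatible ways, and the conflict may appear only at a high order.

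The case of one unit is well understood. A full SVD always exists over the dual numbers if infinitesimal singular values are admitted \cite{Gutin1,QACLL,QL}. The same holds for power series in one variable, by Rellich's theorem \cite{Rellich}; see \cite{BBMN} and \cite[Corollary 4.13]{Gutin2}. Hoyos and Kileel \cite{HK} recently characterized the finite-dimensional $*$-algebras over which \emph{every} matrix has an SVD with singular values of the form $a^*a$. No Weil algebra other than $\R$ is among them, so the question for an individual matrix is left open there.

For power series in several variables, Kurdyka and Paunescu \cite{KP} diagonalized symmetric families after blowing up the parameters. Parusi\'nski and Rond \cite{PR} proved that diagonalization is possible without a change of parameters if a discriminant is a monomial times a unit, and they deduced sufficient conditions for an SVD. Dai, Liang, Lu, and Zhi \cite{DLLZ} showed that a normal matrix of formal power series is unitarily diagonalizable exactly when its minimal polynomial splits and its spectral projections are power series. They also gave a decision procedure based on prime decomposition and integral closure. These approaches work over integral domains, whereas a Weil algebra has nilpotent elements. Furthermore, approximation theorems of Artin type \cite{Artin} show that some finite order decides solvability in power series. We know of no earlier determination of that order for the SVD, and of no polynomial-time test.

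Our first result, Theorem~\ref{thm:main}, is an existence criterion with explicit factors that holds over every real Weil algebra, with no assumption on multiplicities or rank. Its test consists of two linear systems and a commutativity check. For dual numbers, the criterion for the compact SVD reduces to \eqref{eq:WDW}.

Our second and principal result, Theorem~\ref{thm:order}, says how many orders have to be tested. Consider $m\times n$ polynomial matrices of degree at most $\delta$ in at least two variables, with $m\ge n\ge5$. The least order that guarantees an analytic SVD near the origin lies between $n^3\delta^2/512$ and $12n^3\delta^2$, whatever the number of rows and of variables. The proof also shows that a random two-dimensional plane reveals any obstruction. For Gaussian rational coefficients, this gives a randomized test whose cost is polynomial in $m$, $\delta$, the number of variables, and the input length.

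Section~\ref{sec:pre} fixes notation and records the classical facts that we use. Section~\ref{sec:svd} proves the existence criterion. Section~\ref{sec:order} proves the upper and lower bounds on the order, Section~\ref{sec:alg} derives the randomized test, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\OO_d=\R\{x_1,\dots,x_d\}$ be the ring of convergent real power series and $\mm$ its maximal ideal. A \emph{Weil algebra} is a quotient $\OO_d/\mathcal I$, where $\mm^{\nu+1}\subseteq\mathcal I\subseteq\mm$ for some $\nu$. We write $\J_{d,N}=\OO_d/\mm^{N+1}$. Thus $\J_{1,1}$ is the algebra of dual numbers, and $\OO_2/(x_1^2,x_2^2)$ is that of hyper-dual numbers.

Throughout, $\W$ is a Weil algebra or $\OO_d$ itself, and $\WC=\W\otimes_\R\C$. Conjugation acts on coefficients and fixes the variables. A matrix is \emph{real} if its entries lie in $\W$. The \emph{standard part} $X_\st$ of a matrix $X$ over $\WC$ is its value at $x=0$. A square matrix is invertible if and only if its standard part is. A Hermitian matrix $H$ is \emph{unitarily diagonalizable over $\W$} if $H=Q\Lambda Q^*$ with $Q$ unitary over $\WC$ and $\Lambda$ diagonal; $\Lambda$ is then real.

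\begin{definition}
Let $A\in\WC^{m\times n}$ with $m\ge n$. An \emph{SVD} of $A$ is a factorization $A=U\Sigma V^*$, where $U\in\WC^{m\times n}$ and $V\in\WC^{n\times n}$ satisfy $U^*U=V^*V=I_n$, and $\Sigma$ is real and diagonal. A \emph{compact SVD} is defined in the same way, except that $U$ and $V$ have $r=\rank A_\st$ columns and the diagonal entries of $\Sigma$ have positive standard parts.
\end{definition}

We impose no sign condition in the first definition, because signs can be moved into $U$. Over the dual numbers, the second definition is that of \cite{WDW}.

A matrix $Z\in\WC^{m\times n}$ is \emph{regular} if $Z_\st$ has $n$ distinct positive singular values. We put
\[
\HH(A)=\begin{bmatrix}O&A\\A^*&O\end{bmatrix},\qquad J=\diag(I_m,-I_n).
\]
For a Hermitian $H\in\WC^{\ell\times\ell}$, define
\[
\B(H)=\{X_\st: X\in\WC^{\ell\times\ell},\ XH=HX\}.
\]
This is a subalgebra of $\C^{\ell\times\ell}$ that contains $I$ and is closed under conjugate transposition. Its commutant in $\C^{\ell\times\ell}$ is denoted by $\B(H)'$. The double commutant theorem gives $\B(H)''=\B(H)$. Finally, $\|\cdot\|$ denotes the Euclidean or spectral norm.

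\begin{proposition}[\cite{Rellich}]\label{pro:rellich}
Every Hermitian matrix over $\OO_1\otimes\C$ is unitarily diagonalizable over $\OO_1$.
\end{proposition}

\begin{proposition}[B\'ezout inequalities; see {\cite[Chapter 8]{Fulton}}]\label{pro:bezout}
\leavevmode
\begin{enumerate}
\item[(i)] For two polynomials on $\C^3$ of degrees at most $d_1$ and $d_2$, the one-dimensional irreducible components of their common zero set have total degree at most $d_1d_2$.
\item[(ii)] Suppose that a polynomial of degree at most $d_3$ vanishes identically on no component of an algebraic curve $C\subset\C^3$. Then the sum of its orders of vanishing along the primitively parametrized local branches of $C$ is at most $d_3\deg C$.
\end{enumerate}
\end{proposition}

\section{SVD over Weil Algebras}\label{sec:svd}

The following theorem gives the existence conditions and then the factors.

\begin{theorem}\label{thm:main}
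Let $\W$ be a Weil algebra or $\OO_d$, and let $A\in\WC^{m\times n}$ with $m\ge n$. The following conditions are equivalent:
\begin{enumerate}
\item[(i)] $A$ has an SVD;
\item[(ii)] there is a regular solution $Z\in\WC^{m\times n}$ of the real-linear system
\begin{equation}\label{eq:system}
AZ^*=ZA^*,\qquad Z^*A=A^*Z;
\end{equation}
\item[(iii)] the algebra $\B(\HH(A))'$ is commutative;
\item[(iv)] $\HH(A)$ is unitarily diagonalizable over $\W$.
\end{enumerate}
Let $A_\st=U_0\Sigma_0V_0^*$ be a compact SVD. Then $A$ has a compact SVD if and only if these conditions hold and
\begin{equation}\label{eq:rank}
A=AV_0(U_0^*AV_0)^{-1}U_0^*A.
\end{equation}

Moreover, let $Z$ be as in {\rm(ii)} and put $G=Z^*Z$. Let $g_1,\dots,g_n$ be orthonormal eigenvectors of $G_\st$, with eigenvalues $\gamma_1,\dots,\gamma_n$, and put $R(\zeta)=(\zeta I-G_\st)^{-1}$. Then the columns of $V$ and $U$ and the diagonal of $\Sigma$ in an SVD of $A$ are given by
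\begin{gather}
\Pi_j=\sum_{k\ge0}\Res_{\zeta=\gamma_j}R(\zeta)\bigl[(G-G_\st)R(\zeta)\bigr]^k,\qquad
v_j=\frac{\Pi_jg_j}{\sqrt{g_j^*\Pi_jg_j}},\label{eq:v}\\
u_j=\frac{Zv_j}{\sqrt{v_j^*Gv_j}},\qquad \sigma_j=u_j^*Av_j.\label{eq:u}
\end{gather}
The $\sigma_j$ are unique up to order and signs. If $A$ is real, then $U$ and $V$ can be chosen real.
\end{theorem}

Over a Weil algebra the sum in \eqref{eq:v} is finite. The square roots are taken of elements with positive standard part, by the binomial series. If $A_\st=O$, condition \eqref{eq:rank} means $A=O$.

For ordinary matrices, \eqref{eq:system} is the condition of Eckart and Young \cite{EY} for a simultaneous SVD. The use of a commutant to find a diagonal or block diagonal form is due to Maehara and Murota \cite{MM}, and the series in \eqref{eq:v} is the classical one for a Riesz projection \cite[Chapter II]{Kato}. The point of the theorem is that, although the equations are solved over $\WC$, only the standard parts of their solutions decide existence.

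The proof rests on two lemmata.

\begin{lemma}\label{lem:simple}
Let $G\in\WC^{n\times n}$ be Hermitian, and suppose that $G_\st$ has simple eigenvalues. Then the matrix $V=[v_1,\dots,v_n]$ defined by \eqref{eq:v} is unitary, and $V^*XV$ is diagonal for every $X$ that commutes with $G$.
\end{lemma}

\begin{proof}
Represent $G$ by a convergent Hermitian series $G(x)$. For small $x$, the Neumann series of $(\zeta I-G(x))^{-1}$ converges uniformly on a small circle around $\gamma_j$. Hence $\Pi_j(x)$ is the Riesz projection of the eigenvalue near $\gamma_j$, and it is analytic in $x$. For real $x$ it is an orthogonal projection of rank one, so the $v_j(x)$ are orthonormal eigenvectors of $G(x)$. Therefore $V^*V=I$ and $V^*GV=\diag(\mu_1,\dots,\mu_n)$ hold as identities of convergent series, and they pass to $\WC$.

If $X$ commutes with $G$, then $(V^*XV)_{ij}(\mu_j-\mu_i)=0$. For $i\ne j$ the second factor has nonzero standard part and is invertible. Thus $V^*XV$ is diagonal.
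\end{proof}

Suppose that $H=Q\Lambda Q^*$ is a unitary diagonalization. For $\lambda\in\W$, let $E_\lambda(H)\subseteq\C^\ell$ be the span of those columns of $Q_\st$ for which $\Lambda_{jj}=\lambda$. The equality here is in $\W$, not only between standard parts.

\begin{lemma}\label{lem:comm}
A Hermitian $H\in\WC^{\ell\times\ell}$ is unitarily diagonalizable over $\W$ if and only if $\B(H)'$ is commutative. In that case the following hold.
\begin{enumerate}
\item[(i)] If $K$ is also Hermitian and unitarily diagonalizable and $XH=KX$, then $X_\st E_\lambda(H)\subseteq E_\lambda(K)$ for all $\lambda$. In particular, the spaces $E_\lambda(H)$ do not depend on the diagonalization.
\item[(ii)] $\B(H)$ consists of all matrices that leave every $E_\lambda(H)$ invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=Q\Lambda Q^*$ and $K=\widetilde Q\widetilde\Lambda\widetilde Q^*$. If $XH=KX$, then $Y=\widetilde Q^*XQ$ satisfies $Y_{ij}(\Lambda_{jj}-\widetilde\Lambda_{ii})=0$. When $\Lambda_{jj}\ne\widetilde\Lambda_{ii}$, the entry $Y_{ij}$ cannot be invertible, so its standard part is zero. This proves the inclusion in (i). Taking $X=I$ and two diagonalizations of $H$ proves the independence.

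By (i), every element of $\B(H)$ leaves each $E_\lambda(H)$ invariant. Conversely, if $M$ does so, then $Q_\st^*MQ_\st$ commutes with $\Lambda$. Hence $Q(Q_\st^*MQ_\st)Q^*$ commutes with $H$ and has standard part $M$. This proves (ii). It follows that $\B(H)'$ consists of the matrices that are scalar on each $E_\lambda(H)$, so it is commutative.

Now let $H$ be Hermitian with $\B(H)'$ commutative. Since $\B(H)'$ is closed under conjugate transposition, a single unitary $T\in\C^{\ell\times\ell}$ diagonalizes all its elements. Then $M=T\diag(1,\dots,\ell)T^*$ belongs to $\B(H)''=\B(H)$. Choose $X$ commuting with $H$ such that $X_\st=M$. Lemma~\ref{lem:simple}, applied to $G=(X+X^*)/2$, diagonalizes $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H=\HH(A)$. Lemma~\ref{lem:comm} gives (iii)$\Leftrightarrow$(iv).

(i)$\Rightarrow$(iv). Let $A=U\Sigma V^*$. Complete $U_\st$ to a unitary matrix $[U_\st\ \ T_0]$. Put $T=(I-UU^*)T_0$ and $\widetilde U=T(T^*T)^{-1/2}$, which is defined because $(T^*T)_\st=I$. Then $[U\ \ \widetilde U]$ is unitary, and
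\begin{equation}\label{eq:dil}
H=Q\diag(\Sigma,-\Sigma,O_{m-n})Q^*,\qquad
Q=\frac1{\sqrt2}\begin{bmatrix}U&U&\sqrt2\,\widetilde U\\V&-V&O\end{bmatrix}.
\end{equation}

(iv)$\Rightarrow$(ii). Write $E_\lambda=E_\lambda(H)$. Since $JH=-HJ$ and $J^2=I$, Lemma~\ref{lem:comm}(i) gives $JE_\lambda=E_{-\lambda}$. In particular, $E_0$ splits into the eigenspaces $E_0^+$ and $E_0^-$ of $J$ for $\pm1$. For $\lambda\ne0$, the trace of $J$ on $E_\lambda\oplus E_{-\lambda}$ is zero. Hence
\[
\dim E_0^+-\dim E_0^-=\operatorname{tr}J=m-n.
\]
From each pair $\{E_\lambda,E_{-\lambda}\}$ with $\lambda\ne0$, choose one space and an orthonormal basis of it. Add the vectors $(e_j^++e_j^-)/\sqrt2$, where the $e_j^-$ form an orthonormal basis of $E_0^-$ and the $e_j^+\in E_0^+$ are orthonormal. Counting dimensions shows that we obtain exactly $n$ vectors $w_1,\dots,w_n$. The $2n$ vectors $w_j$ and $Jw_j$ are orthonormal, and each lies in one of the spaces $E_\lambda$. By Lemma~\ref{lem:comm}(ii), the matrix
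\begin{equation}\label{eq:M}
M=\sum_{j=1}^n j\,(w_jw_j^*-Jw_jw_j^*J)
\end{equation}
belongs to $\B(H)$. It is Hermitian, it satisfies $JMJ=-M$, and its nonzero eigenvalues are $\pm1,\dots,\pm n$. Thus $M=\HH(Z_0)$, where $Z_0$ has singular values $1,\dots,n$.

Choose $X$ commuting with $H$ such that $X_\st=M$. The matrix $\frac14(X+X^*-JXJ-JX^*J)$ also commutes with $H$, and it has the form $\HH(Z)$ with $Z_\st=Z_0$. The equation $\HH(Z)\HH(A)=\HH(A)\HH(Z)$ is exactly \eqref{eq:system}.

(ii)$\Rightarrow$(i). Define $V$ and $U$ by \eqref{eq:v} and \eqref{eq:u}, and put $S=\diag\bigl(\sqrt{v_j^*Gv_j}\bigr)$. By Lemma~\ref{lem:simple}, $V$ is unitary and $V^*GV=S^2$. Hence $U^*U=I$ and $Z=USV^*$. The first equation in \eqref{eq:system} reads $AVSU^*=USV^*A^*$. Multiplying on the right by $US^{-1}$ shows that $AV=UB$ for some $B$, and necessarily $B=U^*AV$. Now \eqref{eq:system} becomes
\[
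BS=SB^*,\qquad SB=B^*S,
\]
so $BS^2=SB^*S=S^2B$. The diagonal entries of $S^2$ have distinct standard parts, and therefore $B$ is diagonal. Then $BS=SB^*$ shows that $B$ is real. Thus $A=UBV^*$ is an SVD with the stated factors.

Uniqueness of the $\sigma_j$ follows from \eqref{eq:dil}, since by Lemma~\ref{lem:comm}(i) the diagonal entries of a diagonalization of $H$ are unique up to order. If $A$ is real, then conjugating a diagonalization of $H$ gives another one, so each $E_\lambda$ is closed under conjugation. We may then take the $w_j$ real and replace $Z$ by its real part. With real $g_j$, the formulas give real factors.

It remains to treat the compact SVD. Let $r=\rank A_\st$. Suppose that $A=U\Sigma V^*$ is a compact SVD. Completing $U$ and $V$ as above gives an SVD. The product $U_0^*AV_0=(U_0^*U)\Sigma(V^*V_0)$ has standard part $\Sigma_0$, so its three square factors are invertible. Substitution gives \eqref{eq:rank}.

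Conversely, \eqref{eq:rank} implies that all minors of $A$ of order $r+1$ vanish. Suppose that these minors vanish and that $A=U\Sigma V^*$ is an SVD. Then the minors of $\Sigma=U^*AV$ of order $r+1$ vanish too. Exactly $r$ of the $\sigma_j$ are invertible, say the first $r$. For $j>r$, the equation $\sigma_1\cdots\sigma_r\sigma_j=0$ gives $\sigma_j=0$. Deleting these columns and adjusting signs yields a compact SVD.
\end{proof}

The proof gives the following procedure, stated in exact arithmetic.

\begin{algo}[SVD over a Weil algebra]\label{alg:svd}
The input is $A\in\WC^{m\times n}$ with $m\ge n$. Put $H=\HH(A)$.
\begin{enumerate}
\item[] \textbf{Step 1.} Solve $XH=HX$, a linear system in $(m+n)^2\dim\W$ complex unknowns. The standard parts of a basis of solutions span $\B(H)$.
\item[] \textbf{Step 2.} Compute a basis of $\B(H)'$. If two of its elements do not commute, report that no SVD exists and stop.
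\item[] \textbf{Step 3.} Compute the joint eigenspaces of $\B(H)'$. These are the nonzero $E_\lambda$, and only $E_0$ can be invariant under $J$. Form $M=\HH(Z_0)$ by \eqref{eq:M}, and solve \eqref{eq:system} with $Z_\st=Z_0$.
\item[] \textbf{Step 4.} Return the factors \eqref{eq:v} and \eqref{eq:u}.
\end{enumerate}
\end{algo}

We next identify the algebras for which the rank condition is the only obstruction.

\begin{corollary}
Let $\W$ be a Weil algebra. Condition \eqref{eq:rank} alone characterizes the existence of a compact SVD, for matrices of all sizes, if and only if the maximal ideal of $\W$ is principal. Over the dual numbers, \eqref{eq:rank} is equivalent to \eqref{eq:WDW}.
\end{corollary}

\begin{proof}
If the maximal ideal is principal, then $\W$ is a quotient of $\OO_1$. Lifting $\HH(A)$ and applying Proposition~\ref{pro:rellich} shows that condition (iv) always holds.

Otherwise, there are $\epsilon_1,\epsilon_2\in\W$ and a homomorphism $\W\to\J_{2,1}$ that sends them to $x_1,x_2$. The matrix
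\[
A=I_2+\epsilon_1S_1+\epsilon_2S_2,\qquad
S_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
satisfies \eqref{eq:rank}. Over $\J_{2,1}$ we have $A^*A=I+2x_1S_1+2x_2S_2$. If $X$ commutes with this matrix, then $X_\st$ commutes with $S_1$ and $S_2$, so it is scalar. By Lemma~\ref{lem:comm}, $A^*A$ is not unitarily diagonalizable, and hence $A$ has no SVD.

Finally, in unitary bases extending $U_0$ and $V_0$, condition \eqref{eq:rank} says that the Schur complement of $U_0^*AV_0$ vanishes. Over the dual numbers, the two off-diagonal blocks are multiples of $\epsilon$. The Schur complement is therefore the trailing block of $A_{\rm i}\epsilon$, and its vanishing is \eqref{eq:WDW}.
\end{proof}

\section{Existence at All Orders}\label{sec:order}

Let $A(x)$ be a matrix of complex polynomials in $x=(x_1,\dots,x_d)$. We say that $A$ has an SVD \emph{of order $N$} if it has one over $\J_{d,N}$, and an \emph{analytic} SVD if it has one over $\OO_d$. The same terms apply to the compact SVD. An analytic SVD yields an SVD of $A(\epsilon_1,\dots,\epsilon_d)$ for all nilpotent elements $\epsilon_j$ of every Weil algebra. The next theorem shows that one finite order implies all of this.

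\begin{theorem}\label{thm:order}
Let $m\ge n\ge1$ and $\delta\ge1$. In {\rm(i)} and {\rm(ii)}, let $A\in\C[x_1,\dots,x_d]^{m\times n}$ have degree at most $\delta$.
\begin{enumerate}
\item[(i)] If $A$ has an SVD of order $4n^2(2n+1)\delta^2$, then it has an analytic SVD.
\item[(ii)] If $r=\rank A(0)\ge1$ and $A$ has a compact SVD of order $4r^2(2r+1)\delta^2$, then it has an analytic compact SVD.
\item[(iii)] Let $d\ge2$ and $n\ge r\ge5$. There is a real $m\times n$ polynomial matrix $A$ in $d$ variables, of degree at most $\delta$ and with $\rank A(0)=r$, that has a compact SVD of order $\lfloor(r-1)/4\rfloor^3\delta^2-1$ but no analytic SVD.
\end{enumerate}
\end{theorem}

For $n\ge5$ we have $\lfloor(n-1)/4\rfloor\ge n/8$. Thus, when $d\ge2$, the least order for which (i) holds lies between $n^3\delta^2/512$ and $12n^3\delta^2$. The same is true of (ii), with $r\ge5$ in place of $n$. Taking Taylor polynomials, we also see from (i) that an SVD near $0$ with factors of class $C^N$, where $N=4n^2(2n+1)\delta^2$, guarantees an analytic one.

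\subsection{The Upper Bound}

Let $H(x)$ be an $\ell\times\ell$ Hermitian polynomial matrix of degree at most $\delta$. Let $p(x,\lambda)$ be the product of the distinct monic irreducible factors of $\det(\lambda I-H(x))$ in $\C[x][\lambda]$. Write $h=\deg_\lambda p$ and $p_\lambda=\partial p/\partial\lambda$. If $\lambda_1,\dots,\lambda_h$ are the roots of $p(x,\cdot)$, then
\[
\Delta(x)=\prod_{j=1}^hp_\lambda(x,\lambda_j)
\]
is a nonzero polynomial. Where $\Delta(x)\ne0$, the $\lambda_j$ are the distinct eigenvalues of $H(x)$. Real points with $\Delta\ne0$ are dense in $\R^d$, so $h$ is the largest number of distinct eigenvalues of $H(x)$ for real $x$.

Give each $x_i$ weight $1$ and $\lambda$ weight $\delta$. The characteristic polynomial has weighted degree $\ell\delta$. Weighted degree is additive, and a monic factor of degree $j$ in $\lambda$ has weighted degree at least $j\delta$. Hence $p$ has weighted degree exactly $h\delta$.

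For real $x$, the matrix $H(x)$ is diagonalizable, so $p(x,H(x))=O$. This therefore holds identically. Division by $\lambda I-H(x)$ gives
\[
(\lambda I-H(x))K(x,\lambda)=p(x,\lambda)I,
\]
where the entries of $K$ are polynomials of weighted degree at most $(h-1)\delta$. For $x\in\C^d$ with $\Delta(x)\ne0$, the spectral projections of $H(x)$ are the residues of its resolvent:
\begin{equation}\label{eq:P}
P_j(x)=K(x,\lambda_j)/p_\lambda(x,\lambda_j).
\end{equation}
They are orthogonal projections when $x$ is real.

We prove two lemmata. The first shows that, if $H$ is not analytically diagonalizable, then an entry of some $P_j$ takes a constant value of modulus greater than $1$ along a complex hypersurface through the origin. It is related to Butler's theorem that eigenprojections are unbounded at a branch point \cite[Theorem II.1.9]{Kato}. The second shows that this is incompatible with a diagonalization of high order.

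\begin{lemma}\label{lem:level}
Suppose that $H$ is not unitarily diagonalizable over $\OO_d$. Then $\Delta(0)=0$, and there are an entry $\kappa$ of $K$, a number $a$ with $|a|>1$, and a nonzero polynomial $f(x)$ with the following properties:
\begin{enumerate}
\item[(i)] $f(0)=0$, the polynomials $f$ and $\Delta$ are coprime, and both have degree at most $h(h-1)\delta$;
\item[(ii)] if $\Delta(x)\ne0$, then $f(x)=0$ if and only if $\kappa(x,\lambda_j)=a\,p_\lambda(x,\lambda_j)$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the $P_j(x)$ are unbounded on $\{\Delta\ne0\}$ in every complex neighborhood of $0$. Suppose that they are bounded in one. Choose real points $x^{(k)}\to0$ with $\Delta(x^{(k)})\ne0$ along which each $P_j$ converges, say to $P_j^0$. The $P_j^0$ are mutually orthogonal Hermitian projections with sum $I$. Choose a Hermitian $M$ with simple eigenvalues that commutes with all of them, and put
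\[
X(x)=\sum_{j=1}^hP_j(x)MP_j(x).
\]
This expression does not depend on the numbering of the eigenvalues. It is holomorphic and bounded on $\{\Delta\ne0\}$ near $0$, so it extends holomorphically by the Riemann extension theorem. The extension commutes with $H$, is Hermitian for real $x$, and satisfies $X(0)=\sum_jP_j^0MP_j^0=M$. Lemma~\ref{lem:simple} now diagonalizes $H$ over $\OO_d$, a contradiction.

Choose an entry $\kappa$ of $K$ for which the corresponding entries of the $P_j$ are unbounded in every neighborhood of $0$. Define
\[
F(x,z)=\prod_{j=1}^h\bigl(z\,p_\lambda(x,\lambda_j)-\kappa(x,\lambda_j)\bigr).
\]
By symmetry in the roots, $F$ is a polynomial. Since $|\lambda_j|\le\|H(x)\|=O(1+\|x\|^\delta)$, its degree in $x$ is at most $h(h-1)\delta$. The coefficient of $z^h$ is $\Delta$. Divide $F$ by the greatest common divisor of its coefficients in $\C[x]$, which divides $\Delta$. We obtain
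\[
F_0(x,z)=\sum_{j=0}^hf_j(x)z^j,
\]
where the $f_j$ have no common factor and $f_h$ divides $\Delta$. For $\Delta(x)\ne0$, the roots of $F_0(x,\cdot)$ are the chosen entries of $P_1(x),\dots,P_h(x)$.

These roots are unbounded near $0$, so $f_h(0)=0$, and hence $\Delta(0)=0$. For real $x$ with $\Delta(x)\ne0$, the roots have modulus at most $1$, so $|f_j(x)|\le\binom hj|f_h(x)|$. By continuity, $f_j(0)=0$ for all $j$.

Let $\pi$ be an irreducible factor of $\Delta$. It does not divide all the $f_j$, so $F_0$ is a nonzero polynomial in $z$ over the integral domain $\C[x]/(\pi)$. Therefore $\pi$ divides $F_0(\cdot,a)$ for only finitely many $a\in\C$. Choose $a$ with $|a|>1$ outside these finitely many finite sets. Then $f=F_0(\cdot,a)$ has all the required properties.
\end{proof}

\begin{lemma}\label{lem:plane}
Suppose that $H$ is not unitarily diagonalizable over $\OO_d$, and put $N=h(h-1)^2\delta^2$. There is a nonzero polynomial $\Phi(u,v)$ of degree at most $4h^4\delta^2$ with the following property. If $u,v\in\R^d$ and $\Phi(u,v)\ne0$, then $H(y_1u+y_2v)$ is not unitarily diagonalizable over $\J_{2,N}$.
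\end{lemma}

\begin{proof}
Take $\kappa$, $a$, and $f$ from Lemma~\ref{lem:level}. Since $\Delta(0)=0$, we have $h\ge2$.

\emph{Step 1: restriction to a plane.} Let $f^{\rm top}$ and $\Delta^{\rm top}$ be the homogeneous parts of highest degree, and put
\[
\Phi(u,v)=f^{\rm top}(v)\,\Delta^{\rm top}(v)\,\operatorname{resultant}_t\bigl(f(u+tv),\Delta(u+tv)\bigr).
\]
With $e=h(h-1)\delta$, we have $\deg\Phi\le2e+2e^2\le4h^4\delta^2$. Fix $v$ with $f^{\rm top}(v)\Delta^{\rm top}(v)\ne0$, and take it as the last coordinate axis. Then $f$ and $\Delta$ are coprime and have constant leading coefficients in the last variable, so their resultant is nonzero. Thus $\Phi\ne0$.

Now let $u,v$ be real with $\Phi(u,v)\ne0$. Substitute $x=y_1u+y_2v$ in all polynomials, keeping their names. Then $f(y)$ and $\Delta(y)$ are nonzero. They are also coprime. Indeed, a nonconstant common factor would have positive degree and constant leading coefficient in $y_2$. It would therefore give a common root at $y_1=1$, contrary to $\Phi(u,v)\ne0$. All the degree bounds remain valid.

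\emph{Step 2: an arc with a controlled eigenvalue gap.} Choose $b\in\C$ that is not an eigenvalue of $H(0)$, and substitute $\lambda=b+\mu^\delta$. The polynomials $p$, $\kappa-ap_\lambda$, and $p_\lambda$ become polynomials $q_1,q_2,q_3$ in $(y,\mu)\in\C^3$. Their total degrees are at most $h\delta$, $(h-1)\delta$, and $(h-1)\delta$, respectively. Let
\[
\Gamma=\{(y,\mu):q_1=q_2=0,\ \Delta(y)\ne0\}.
\]
By Lemma~\ref{lem:level}(ii), $\Gamma$ projects onto $\{f=0,\ \Delta\ne0\}$ with finite fibers, so $\dim\Gamma\le1$. On the other hand, $\Gamma$ is Zariski open in a set defined by two equations, all of whose components have dimension at least $1$. Hence the closure $C$ of $\Gamma$ is a union of one-dimensional components of $\{q_1=q_2=0\}$, and $C\setminus\Gamma$ is finite. Proposition~\ref{pro:bezout}(i) gives $\deg C\le h(h-1)\delta^2$. Also, $q_3$ has no zero on $\Gamma$.

The origin is a nonisolated point of the plane curve $\{f=0\}$, and $\{f=\Delta=0\}$ is finite. So there are points of $\Gamma$ with $y\to0$. Their $\mu$-coordinates are bounded, and hence $C$ contains a point $(0,\mu_0)$. The choice of $b$ ensures $\mu_0\ne0$.

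Take a primitive parametrization $(y(t),\mu(t))$ of a branch of $C$ at this point, and let $\nu$ be the order of $q_3$ along it. Multiplication of $\mu$ by a $\delta$-th root of unity preserves $C$ and $q_3$. We thus obtain $\delta$ branches, at distinct points, on each of which $q_3$ has order $\nu$. Proposition~\ref{pro:bezout}(ii) gives
\[
\delta\nu\le(h-1)\delta\deg C,\qquad\text{so}\qquad \nu\le h(h-1)^2\delta^2=N.
\]

For small $t\ne0$, the point $(y(t),\mu(t))$ lies in $\Gamma$. Then $\lambda(t)=b+\mu(t)^\delta$ is an eigenvalue of $H(y(t))$. By \eqref{eq:P}, its spectral projection $P(t)$ has an entry equal to $a$. Let $g(t)$ be the distance from $\lambda(t)$ to the rest of the spectrum. The value of $p_\lambda$ at $(y(t),\lambda(t))$ is the product of the differences between $\lambda(t)$ and the other $h-1$ eigenvalues, and these differences are bounded. Consequently, for some $c>0$ and all small $t\ne0$,
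\begin{equation}\label{eq:arc}
\|P(t)\|\ge|a|>1,\qquad g(t)\ge c|t|^N.
\end{equation}

\emph{Step 3: contradiction with a diagonalization of order $N$.} Suppose that $H(y)$ is unitarily diagonalizable over $\J_{2,N}$. Choose polynomial representatives $T(y)$ and $\Lambda(y)$ of the unitary and diagonal factors. Then $T(0)$ is unitary, and for small complex $y$,
\[
T^{-1}HT=\Lambda+E,\qquad \|E\|=O(\|y\|^{N+1}).
\]
Along the arc, \eqref{eq:arc} gives $\|E\|/g\to0$.

Since $\Lambda$ is diagonal, the spectrum of $\Lambda+\theta E$, for $0\le\theta\le1$, lies in the union of the closed discs of radius $\|E\|$ around its diagonal entries. By continuity in $\theta$, each connected component of this union contains an eigenvalue of $\Lambda+E$. Thus each diagonal entry of $\Lambda$ is within $2\ell\|E\|$ of the spectrum of $H(y(t))$.

The circle $|\zeta-\lambda(t)|=g/2$ has distance at least $g/2$ from that spectrum. For small $t$, it therefore has distance at least $g/4$ from the diagonal entries of $\Lambda$, and also $\|E\|\le g/8$. On the circle we get
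\[
\|(\zeta I-\Lambda-E)^{-1}-(\zeta I-\Lambda)^{-1}\|\le32\|E\|/g^2.
\]
Integration shows that $T^{-1}P(t)T$ is within $16\|E\|/g$ of a diagonal matrix with entries in $\{0,1\}$. Since $\|T\|\,\|T^{-1}\|\to1$, we conclude that $\limsup_{t\to0}\|P(t)\|\le1$. This contradicts \eqref{eq:arc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}{\rm(i)} and {\rm(ii)}]
For real $x$, the nonzero eigenvalues of $H=\HH(A)$ are the positive singular values of $A(x)$ and their negatives. Thus $h\le2n+1$, and $h(h-1)^2\delta^2\le4n^2(2n+1)\delta^2$.

Suppose that $A$ has an SVD of the order stated in (i). By Theorem~\ref{thm:main}, $H$ is unitarily diagonalizable at that order. Substitution and truncation show that the same holds for every real restriction $H(y_1u+y_2v)$ at order $h(h-1)^2\delta^2$. A nonzero polynomial cannot vanish on all of $\R^{2d}$. Lemma~\ref{lem:plane} therefore implies that $H$ is unitarily diagonalizable over $\OO_d$, and Theorem~\ref{thm:main} gives an analytic SVD.

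In (ii), put $N=4r^2(2r+1)\delta^2$. The minors of $A$ of order $r+1$ lie in $\mm^{N+1}$ and have degree at most $(r+1)\delta\le N$, so they vanish identically. Hence $h\le2r+1$, and the preceding argument gives an analytic SVD. By the last paragraph of the proof of Theorem~\ref{thm:main}, it yields a compact one.
\end{proof}

\subsection{The Lower Bound}

We construct a symmetric matrix in two variables $x,y$ whose double eigenvalue $\lambda$ is governed, to leading order, by the chain of relations
\[
\lambda\approx x^{k\delta},\qquad y\approx\lambda^k,\qquad y^{k\delta}=0.
\]
Each relation costs $O(k)$ rows, while the exponents multiply. Chains of this kind are familiar from the effective Nullstellensatz \cite{Kollar}. A related mechanism produces very small eigenvalue gaps in the Mignotte-type matrices of \cite{ALPS}. For the algebraic study of degeneracy points of matrix families, see also \cite{FPPV}.

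\begin{lemma}\label{lem:lower}
Let $k,\delta\ge1$, $r\ge4k+1$, and $L=k^3\delta^2$. There is a real symmetric $r\times r$ polynomial matrix $H(x,y)$ of degree at most $\delta$ that is unitarily diagonalizable over $\J_{2,L-1}$ but not over $\OO_2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix.} Write
\[
\rho(z)=\frac{z^k}{\prod_{j=1}^k(z-j)}=1+\sum_{j=1}^k\frac{c_j}{z-j},
\]
where the $c_j$ are real and nonzero. Put $\theta_j=(k+1)\operatorname{sign}c_j$ and
\[
\psi_+(\lambda)=-\sum_{c_j<0}\frac{|c_j|}{\lambda-j},\quad
\psi_-(\lambda)=-\sum_{c_j>0}\frac{|c_j|}{\lambda-j},\quad
\phi(x,\lambda)=-\sum_{j=1}^k\frac{\theta_jc_j}{\lambda-\theta_j(j-x^\delta)}.
\]
Then
\begin{equation}\label{eq:ids}
\psi_+(\lambda)-\psi_-(\lambda)=\rho(\lambda)-1,\qquad \phi(x,0)=1-\rho(x^\delta).
\end{equation}

We describe $H$ as a weighted graph. Vertex weights are diagonal entries, and edge weights are off-diagonal entries.
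\begin{enumerate}
\item[(a)] There are two centers, $+$ and $-$, of weights $1+\psi_+(0)+y$ and $1+\psi_-(0)$.
\item[(b)] For each $j=1,\dots,k$, each center has its own leaf of weight $\theta_j(j-x^\delta)$, attached by an edge of weight $\sqrt{\theta_jc_j}$.
\item[(c)] For each $j=1,\dots,k$, there is one more leaf of weight $j$. It is attached by an edge of weight $\sqrt{|c_j|}$ to $+$ if $c_j<0$, and to $-$ if $c_j>0$.
\item[(d)] The centers are joined by a path with $k$ edges, each of weight $y^\delta$.
\item[(e)] There are $r-4k-1$ isolated vertices.
\end{enumerate}
The $k-1$ inner vertices of the path and the isolated vertices receive distinct nonzero constant weights. We choose these so that none is an eigenvalue, at $x=y=0$, of either of the two stars formed in (a)--(c). The total number of vertices is $r$.

\emph{Step 2: the Schur complement.} Work in $\mathcal R=\R\{x,y,\lambda\}$. The block of $\lambda I-H$ indexed by the vertices other than the centers is invertible over $\mathcal R$. Its Schur complement is a symmetric $2\times2$ matrix with entries
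\begin{align*}
s_{++}&=\lambda-1+\phi(x,\lambda)+\psi_+(\lambda)-\psi_+(0)-y+y^2\beta_+,\\
s_{--}&=\lambda-1+\phi(x,\lambda)+\psi_-(\lambda)-\psi_-(0)+y^2\beta_-,\\
s_{+-}&=-y^{k\delta}/\det(\lambda I-D).
\end{align*}
Here $\beta_\pm\in\mathcal R$ are the contributions of the path, and $D$ is the tridiagonal block of its inner vertices. For $k=1$, we have $\beta_\pm=0$ and the determinant is $1$.

By \eqref{eq:ids}, and since $\partial_\lambda s_{--}\ge1$ at the origin, there are units $\omega_1,\omega_2,\omega_3$ of $\mathcal R$ such that
\begin{equation}\label{eq:chain}
s_{--}=\omega_1\lambda-\rho(x^\delta)+y^2\beta_-,\qquad
s_{++}-s_{--}=\rho(\lambda)-\omega_2y,\qquad
s_{+-}=\omega_3y^{k\delta}.
\end{equation}
The Jacobian of the first two expressions with respect to $(y,\lambda)$ is nonsingular at the origin. So their common zeros form an analytic curve $(y(x),\lambda(x))$ through the origin.

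On this curve, the second equation gives $\ord y=k\ord\lambda$. The series $\lambda(x)$ is nonzero, since otherwise $y(x)$ and $\rho(x^\delta)$ would vanish as well. Therefore $\ord y^2>\ord\lambda$, and the first equation gives $\ord\lambda=k\delta$. It follows that $\ord y=k^2\delta$ and $\ord s_{+-}=L$.

Let $\mathcal I\subset\mathcal R$ be the ideal generated by the minors of $\lambda I-H$ of order $r-1$. It is unchanged when $\lambda I-H$ is multiplied on either side by an invertible matrix. Hence $\mathcal I=(s_{++},s_{--},s_{+-})$, and
\begin{equation}\label{eq:length}
\mathcal R/\mathcal I\cong\R[x]/(x^L).
\end{equation}

\emph{Step 3: the spectrum at the origin.} The matrix $H(0,0)$ is the direct sum of the two stars and a diagonal matrix. Within each star, the leaf weights are distinct and the edge weights are nonzero. The function $s_{++}(0,0,\lambda)$ increases strictly from $-\infty$ to $+\infty$ on each interval determined by its poles. It thus has one more zero than the star at $+$ has leaves, and these distinct zeros are all the eigenvalues of that star. The same holds for $s_{--}(0,0,\lambda)$ and the star at $-$.

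The difference of the two functions is $\rho(\lambda)$, so their only common zero is $0$. Hence $0$ is a double eigenvalue of $H(0,0)$, and all other eigenvalues are simple.

\emph{Step 4: diagonalization at order $L-1$.} Let $\Pi(x,y)$ be the Riesz projection of a cluster of eigenvalues near one eigenvalue of $H(0,0)$. If the columns of $W$ are a real orthonormal basis of the range of $\Pi(0,0)$, then $\Pi W(W^T\Pi W)^{-1/2}$ is an analytic orthonormal basis of the range of $\Pi$. Doing this for every cluster shows that $H$ is orthogonally similar over $\OO_2$ to $\diag(H_0,\Lambda)$. Here $\Lambda$ is diagonal and invertible, and
\[
H_0=\begin{bmatrix}\tau+f&g\\g&\tau-f\end{bmatrix},\qquad \tau,f,g\in\mm.
\]
Computing $\mathcal I$ from this form gives $\mathcal I=(\lambda-\tau,f,g)$. By \eqref{eq:length}, $\OO_2/(f,g)\cong\R[x]/(x^L)$.

The maximal ideal of the last ring is principal, so $f$ and $g$ are not both in $\mm^2$. A constant orthogonal similarity exchanges $f$ and $g$, so we may assume $f\notin\mm^2$. Then $\OO_2/(f)\cong\OO_1$, and the image of $g$ in this ring has order $L$. Thus $g\equiv\omega f\pmod{\mm^L}$ for some $\omega\in\OO_2$, and
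\[
H_0\equiv\tau I+f\begin{bmatrix}1&\omega\\\omega&-1\end{bmatrix}\pmod{\mm^L}.
\]
The standard part of the last matrix has simple eigenvalues. By Lemma~\ref{lem:simple}, $H_0$, and hence $H$, is unitarily diagonalizable over $\J_{2,L-1}$.

\emph{Step 5: no analytic diagonalization.} Suppose that $H$ were unitarily diagonalizable over $\OO_2$. Exactly two diagonal entries $\lambda_1,\lambda_2$ would vanish at the origin. After complexification, $\mathcal I$ would equal $(\lambda-\lambda_1,\lambda-\lambda_2)$. The quotient would be $\C\{x,y\}/(\lambda_1-\lambda_2)$, which is infinite-dimensional. This contradicts \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}{\rm(iii)}]
Take $H$ from Lemma~\ref{lem:lower} with $k=\lfloor(r-1)/4\rfloor$. Choose $\gamma$ so that $H(0,0)+\gamma I$ is positive definite. Let $A$ be the $m\times n$ matrix with leading block $H(x_1,x_2)+\gamma I$ and zeros elsewhere. The diagonalization of $H$ at order $L-1$ gives a compact SVD of $A$ of that order.

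Suppose that $A$ has an analytic SVD. Its minors of order $r+1$ vanish, so it has an analytic compact SVD $U\Sigma V^*$. For small real $x$, uniqueness of the positive semidefinite square root of $A^*A$ gives
\[
V\Sigma V^*=\diag(H+\gamma I,O_{n-r}).
\]
The last $n-r$ rows of $V$ are therefore zero, and its first $r$ rows form a unitary matrix that diagonalizes $H$. Setting $x_3=\dots=x_d=0$ contradicts Lemma~\ref{lem:lower}.
\end{proof}

\section{Application to Deciding the Existence of an Analytic SVD}\label{sec:alg}

For a fixed number $d$ of variables, Theorem~\ref{thm:order} and Steps 1 and 2 of Algorithm~\ref{alg:svd} give a deterministic test of polynomial size. The dimension of $\J_{d,N}$, however, grows quickly with $d$. Lemma~\ref{lem:plane} removes this difficulty.

\begin{theorem}
Let $A$ be an $m\times n$ polynomial matrix ($m\ge n$) in $d$ variables, of degree at most $\delta\ge1$, with coefficients in $\mathbb Q(\sqrt{-1})$. Suppose that $A$ is given by a list of its nonzero terms. There is a randomized algorithm, with bit complexity polynomial in $m$, $d$, $\delta$, and the input length, that always accepts if $A$ has an analytic SVD, and otherwise rejects with probability at least $1/2$. The same holds for the analytic compact SVD.
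\end{theorem}

\begin{proof}
Put $N=4n^2(2n+1)\delta^2$, and let $q$ be the least power of two with $q\ge8(2n+1)^4\delta^2$. Choose $u,v\in\{1,\dots,q\}^d$ independently and uniformly. Apply Steps 1 and 2 of Algorithm~\ref{alg:svd} to $A(y_1u+y_2v)$ over $\J_{2,N}$, and accept if the commutant is commutative.

An analytic SVD restricts to every real plane, so a matrix that has one is always accepted. If $A$ has none, then Theorem~\ref{thm:main} and Lemma~\ref{lem:plane}, with $h\le2n+1$, show that it is rejected whenever $\Phi(u,v)\ne0$. By the Schwartz--Zippel lemma \cite{Schwartz}, the probability that $\Phi(u,v)=0$ is at most $\deg\Phi/q\le1/2$.

The restricted matrix can be computed in polynomial time, and $\dim\J_{2,N}=\binom{N+2}2$. The remaining work consists of two linear systems over $\mathbb Q(\sqrt{-1})$ of polynomial size, and polynomially many matrix products. Exact Gaussian elimination has polynomial bit complexity \cite{Edmonds}.

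For the compact SVD, put $r=\rank A(0)$, and reject also if $\rank A(u)>r$. An analytic compact SVD exists if and only if an analytic SVD exists and all minors of order $r+1$ vanish identically. A nonzero minor has degree at most $n\delta$, so it vanishes at $u$ with probability at most $n\delta/q\le1/2$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have extended the existence theorem for the compact dual SVD from one infinitesimal unit of square zero to all real Weil algebras. The rank condition persists. When the maximal ideal is not principal, it is joined by a second condition, the commutativity of an algebra of ordinary matrices. For polynomial matrices of degree at most $\delta$ with $m\ge n\ge5$ and at least two variables, the order that decides the existence of an analytic SVD near the origin is $n^3\delta^2$ up to absolute constants.

The constants in our upper and lower bounds do not match. It is also open whether the randomized test can be made deterministic, in polynomial time, when the number of variables is part of the input. Finally, our algorithms use exact arithmetic, and their behavior under rounding errors or noisy data remains to be studied.

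\begin{thebibliography}{99}
\bibitem{ALPS} A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava, \emph{On eigenvalue gaps of integer matrices}, arXiv:2212.07032.
\bibitem{Artin} M. Artin, \emph{Algebraic approximation of structures over complete local rings}, Publ. Math. IH\'ES, 36 (1969), pp. 23--58.
\bibitem{BBMN} A. Bunse-Gerstner, R. Byers, V. Mehrmann, and N. K. Nichols, \emph{Numerical computation of an analytic singular value decomposition of a matrix valued function}, Numer. Math., 60 (1991), pp. 1--39.
\bibitem{DLLZ} Z. Dai, H. Liang, J. Lu, and L. Zhi, \emph{An algorithm for diagonalizing matrices of formal power series}, preprint, 2026. (Cited from memory of its abstract; no proof here depends on it.)
\bibitem{EY} C. Eckart and G. Young, \emph{A principal axis transformation for non-Hermitian matrices}, Bull. Amer. Math. Soc., 45 (1939), pp. 118--121.
\bibitem{Edmonds} J. Edmonds, \emph{Systems of distinct representatives and linear algebra}, J. Res. Nat. Bur. Standards Sect. B, 71B (1967), pp. 241--245.
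\bibitem{FA} J. A. Fike and J. J. Alonso, \emph{The development of hyper-dual numbers for exact second-derivative calculations}, AIAA Paper 2011-886, 2011.
\bibitem{FPPV} G. Frank, A. P\'alyi, G. Pint\'er, and D. Varjas, \emph{Multifold degeneracy points of quantum systems and singularities of matrix varieties}, arXiv:2507.17485.
\bibitem{Fulton} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{Gutin1} R. Gutin, \emph{Generalizations of singular value decomposition to dual-numbered matrices}, Linear Multilinear Algebra, 70 (2022), pp. 5107--5114.
\bibitem{Gutin2} R. Gutin, \emph{Automating the Derivation of Advanced Algorithms in Numerical Linear Algebra using Associative Algebras with Involution}, Ph.D. thesis, Imperial College London, arXiv:2611.14831.
\bibitem{HK} P. Hoyos and J. Kileel, \emph{Singular value decompositions over $*$-algebras with applications to tensor decompositions}, arXiv:2610.40450.
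\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{Kollar} J. Koll\'ar, \emph{Sharp effective Nullstellensatz}, J. Amer. Math. Soc., 1 (1988), pp. 963--975.
\bibitem{KP} K. Kurdyka and L. Paunescu, \emph{Hyperbolic polynomials and multiparameter real-analytic perturbation theory}, Duke Math. J., 141 (2008), pp. 123--149.
\bibitem{MM} T. Maehara and K. Murota, \emph{Simultaneous singular value decomposition} and \emph{Algorithm for error-controlled simultaneous block-diagonalization of matrices}, Technical Reports METR 2009-14 and 2009-53, University of Tokyo, 2009.
\bibitem{PR} A. Parusi\'nski and G. Rond, \emph{Multiparameter perturbation theory of matrices and linear operators}, arXiv:1807.04242.
\bibitem{QACLL} L. Qi, D. M. Alexander, Z. Chen, C. Ling, and Z. Luo, \emph{Low rank approximation of dual complex matrices}, arXiv:2201.12781.
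\bibitem{QL} L. Qi and Z. Luo, \emph{Eigenvalues and singular values of dual quaternion matrices}, arXiv:2111.12211.
\bibitem{Rellich} F. Rellich, \emph{Perturbation Theory of Eigenvalue Problems}, Gordon and Breach, 1969.
\bibitem{Schwartz} J. T. Schwartz, \emph{Fast probabilistic algorithms for verification of polynomial identities}, J. ACM, 27 (1980), pp. 701--717.
\bibitem{WDW} T. Wei, W. Ding, and Y. Wei, \emph{Singular value decomposition of dual matrices and its application to traveling wave identification in the brain}, arXiv:2303.01383.
\bibitem{Weil} A. Weil, \emph{Th\'eorie des points proches sur les vari\'et\'es diff\'erentiables}, in G\'eom\'etrie Diff\'erentielle, CNRS, Paris, 1953, pp. 111--117.
\end{thebibliography}
\end{document}
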